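\documentclass[conference,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}^{f}}
\newcommand{\Nf}{\mathcal{N}_{i}^{f}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact finite-time planar formation control with connectivity
maintenance and collision avoidance under asynchronous intermittent sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decentralized switched controller is constructed that brings planar point
agents exactly into a prescribed formation in finite time, on any connected
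formation graph, among stationary point obstacles, and without
communication. The agents share an orientation and a speed, measure relative
positions exactly, and can tell obstacles from agents. They know their number
and a margin by which the initial configuration, the goal and the obstacles
satisfy the range and separation constraints. Whatever sensing failures
occur, every formation link stays in range and an explicit clearance is kept.
The formation is reached from every initial configuration with the given
margin if each agent senses each formation neighbor, and scans its own
collision region, at arbitrarily late times. These measurements need not be
simultaneous, no dwell time is required, and outages may be arbitrarily long.
\end{abstract}

\section{Introduction}

A team of agents with short-range sensors has three tasks while it assembles
a formation. It must reduce the formation error, keep designated neighbors
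within range, and stay clear of other agents and obstacles. Potential fields
and navigation functions \cite{KR} combine such tasks in one gradient law
\cite{JE,Kan}. Repulsive terms create undesired critical points, however, so
the resulting guarantees typically exclude some initial conditions.

Recent results give strong conclusions when feedback is available without
interruption. In \cite{Zhao}, almost global convergence is obtained on any
connected graph without a common orientation, but neighbors exchange messages
and collisions are not part of the problem. Distance limits between neighbors
are enforced on trees in \cite{Lifted}, and for teams of changing membership
in \cite{Sek}, where practical stability is proved under an average dwell
time. Exact finite-time tracking, with sufficient conditions for safety and
connectivity, is shown in \cite{Pur} for agents that know their own positions
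and reference trajectories.

Less is known when measurements are sporadic. Self-triggered controllers
achieve consensus from samples \cite{DF}, and practical consensus under
denial of service \cite{STD}, but without range or collision constraints.
Asynchronous robots with limited visibility and a compass can gather
\cite{FPSW}, or nearly gather without collisions \cite{PPV}; these tasks
involve neither an assigned formation nor obstacles. The closest work is that
of Cheng, Kan, Rosenfeld and Dixon \cite{Cheng}, who treat all three tasks
under link failures. Their main theorem asserts convergence to a neighborhood
of the formation for a sufficiently large gain.\footnote{The argument in
\cite{Cheng} uses $\|\nabla_{q_i}\gamma_i\|\ge\gamma_i/R_s$ for
$\gamma_i=\sum_j\|q_i-q_j-c_{ij}\|^2$, which fails when the errors on the
links of agent $i$ cancel. No result of \cite{Cheng} is used here.} It
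excludes certain configurations, and it requires that failures be symmetric,
that switching have a dwell time, and that every agent regularly sense all of
its formation neighbors at once.

This paper strengthens that theorem by means of a different controller. The
formation error becomes exactly zero in finite time, and there is no
exceptional set of initial configurations. An agent may sense its neighbors
one at a time, at isolated instants that are unrelated to the instants at
which they sense it, and with no bound on the outages. The inverse clearance,
the distance traveled and the number of rounds of measurement are bounded by
polynomials in the number of agents and the inverse margin. These bounds do
not depend on the failures or on the number of obstacles. In return, the gains
depend on the number of agents and on the margin, the agents move at a common
speed and distinguish obstacles from agents, and each agent has a timer and
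stores one vector per neighbor between moves.

The main device is a long, thin, nonsmooth repulsive potential that resists
motion along one axis only weakly. A common speed makes its discontinuous
gradient safe to use asynchronously. Several other ingredients are borrowed.
Sampled moves at constant speed with a dead zone follow the ternary
controllers of \cite{DF}. Bounding the error of an outdated gradient by the
intervening motion is classical \cite{TBA}, and the observation that unbounded
delays are tolerable when each processor has one pending update appears in
\cite{Mish}. The final alignment is a max-consensus \cite{Cortes} with
one-sided moves like those of \cite{FPSW,PPV}. Projection onto a line is used
in centralized motion planners \cite{Farber}.

Section \ref{sec:problem} states the model, and Section \ref{sec:control}
defines the controller. Connectivity and collision avoidance are proved in
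Section \ref{sec:conn}, and convergence in Section \ref{sec:conv}. Three
auxiliary properties are proved in the appendix.

\section{Problem Formulation}\label{sec:problem}

Let $\V\triangleq\{1,\ldots,N\}$, $N\ge2$, index point agents that move in
$\mathbb{R}^2$ according to
\begin{equation}
\dot q_i=u_i,\qquad \|u_i\|\le v,\label{eq:dyn}
\end{equation}
where $v>0$ is given. Stationary point obstacles are located at $q_k$,
$k\in\M$, where $\M$ is a finite or countable index set disjoint from $\V$.
Agents and obstacles are both called \emph{bodies}, and
$d_{ab}\triangleq\|q_a-q_b\|$. The unit of length is the sensing radius, so
that $R_s=1$.

The formation graph $(\V,\E)$ is undirected and connected, and $\Nf$ is the
set of neighbors of agent $i$ in it. The goal is described by points
$c_1,\ldots,c_N$ through $c_{ij}\triangleq c_i-c_j$. With
$z_i\triangleq q_i-c_i$, the formation is achieved when all $z_i$ are equal.
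As in \cite{Cheng}, agent $i$ knows $c_{ij}$ for $j\in\Nf$ in a common
orientation. The agents have no absolute positions, no map, no communication
and no synchronized clocks.

There are two kinds of measurement, both exact. At an instant of a set
$\T_{ij}\subset[0,\infty)$, agent $i$ can take a \emph{reading} of $q_i-q_j$
for the neighbor $j\in\Nf$, provided that $d_{ij}<1$. At an instant of a set
$\T_i\subset[0,\infty)$, it can take a \emph{scan}. A scan returns the
relative positions of all bodies within a distance $\delta_1<1$, and marks
each as an agent or an obstacle without identifying it. The collection of
these sets is the \emph{sensing pattern}, and it is unknown to the agents.
Each set is taken to contain the limits of its decreasing sequences, so that
its next instant is well defined. This holds for closed sets and for locally
finite unions of intervals $[t',t'')$.

The objective is to reach $z_1=\cdots=z_N$ and stop. At all times $d_{ij}<1$
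must hold on $\E$, and every agent must remain a fixed positive distance from
every other body.

\begin{assumption}\label{as:margin}
The number $N$ and a margin $\delta\in(0,\delta_1]$ are known, where
\[
d_{ij}(0)\le1-\delta,\quad\|c_{ij}\|\le1-\delta,\qquad\{i,j\}\in\E,
\]
$d_{ab}(0)\ge\delta$ for all distinct bodies $a,b$, and $\|c_{ij}\|\ge\delta$
for all distinct agents $i,j$. In particular, $\delta\le1/2$.
\end{assumption}

\begin{assumption}\label{as:sense}
The sets $\T_i$ and $\T_{ij}$, $i\in\V$, $j\in\Nf$, are unbounded.
\end{assumption}

With finitely many obstacles, Assumption \ref{as:margin} holds for all small
$\delta$ whenever the initial and goal configurations are collision-free and
have their links strictly in range. Thus a small $\delta$ plays the role of
the large gain in \cite{Cheng}. Assumption \ref{as:sense} is needed only for
convergence. The sensing model of \cite{Cheng} is a special case: the
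controller there uses all neighbors of $i$ and all bodies within $\delta_1$
whenever agent $i$ is active, and every agent is active at arbitrarily late
times.

\section{Control Development}\label{sec:control}

By Property \ref{pr:axis}, orthonormal axes $e_x,e_y$ can be selected in
advance so that
\begin{equation}
|c_{ij}^x|\ge\delta/N^2\quad\text{for all }i\ne j,\label{eq:axis}
\end{equation}
where superscripts denote components. All agents use these axes and the
constants
\begin{equation}
\begin{gathered}
\eps\triangleq\frac{\delta^2}{60N^7},\quad
\theta\triangleq\frac{\eps\delta}{7N^3},\quad
\ell\triangleq\frac{\delta}{200N^2},\\
h\triangleq\theta\ell,\quad
K_1\triangleq\frac{32N^2}{\delta^2},\quad
K_2\triangleq\frac{8N^2}{h^2},\\
\mu\triangleq12N\eps,\quad L\triangleq5NK_2,\quad
s\triangleq\frac{\eps}{16N^2L}.
\end{gathered}\label{eq:const}
\end{equation}
Write $(x)_+\triangleq\max\{x,0\}$ and $\sgn0\triangleq0$.

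A link with relative position $w$ has the tension
$\tau(w)\triangleq K_1(\|w\|-1+\delta/2)_+$. Its potential and the gradient
of that potential are
\begin{align*}
\psi_{ij}(w)&\triangleq\tfrac12(w^x-c_{ij}^x)^2+\tau(w)^2/(2K_1),\\
F_{ij}(w)&\triangleq(w^x-c_{ij}^x)e_x+\tau(w)\,w/\|w\|,
\end{align*}
where the last term is zero at $w=0$. Note that $F_{ji}(-w)=-F_{ij}(w)$. Only
the $x$ component of the formation error is penalized.

Collisions are prevented by the repulsion
\[
p(w)\triangleq K_2\left(h-\theta|w^x|-|w^y|\right)_+,
\]
which is supported on a diamond of half-length $\ell$ and half-height $h$. It
acts along the odd vector field
\[
\nu(w)\triangleq\begin{bmatrix}\theta\sgn w^x\\ \sigma(w)\end{bmatrix},\quad
\sigma(w)\triangleq\begin{cases}\sgn w^y,&w^y\ne0,\\ \sgn w^x,&w^y=0.\end{cases}
\]
Let $p_{ab}\triangleq p(q_a-q_b)$ and $\nu_{ab}\triangleq\nu(q_a-q_b)$.
Distinct bodies are \emph{in contact} if $p_{ab}>0$, which implies
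$d_{ab}<\ell$.

To keep the formation from resting against obstacles, an agent near an
obstacle is also pushed along $e_x$ with strength
$r(w)\triangleq\mu\chi(w^x)\omega(w)$, where
\[
\chi(x)\triangleq\Big(1-\frac{|x|}{2\ell}\Big)_+,\quad
\omega(w)\triangleq\Big(1-\frac{2\|w\|}{\delta}\Big)_+.
\]
Since $\chi>1/2$ and $\omega>2/3$ when $\|w\|<\ell$,
\begin{equation}
p(w)>0\ \Longrightarrow\ r(w)>4N\eps.\label{eq:push}
\end{equation}
The link, repulsion and push terms are combined in
\begin{align}
g_i(q)\triangleq{}&\sum_{j\in\Nf}F_{ij}(q_i-q_j)
-\sum_{a\in(\V\cup\M)\setminus\{i\}}p_{ia}\nu_{ia}\nonumber\\
&-\sum_{k\in\M}r(q_i-q_k)\,e_x.\label{eq:g}
\end{align}
The last two sums involve only bodies closer than $\delta/2$, so a scan
determines them. At most one of these bodies is an obstacle.

Each agent runs consecutive \emph{cycles}, the first beginning at $t=0$. In a
cycle that begins at $t_b$, agent $i$ stays at rest and records, for each
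$j\in\Nf$, the first reading $\hat w_{ij}$ available at or after $t_b$. It
then takes the first scan available at or after the last of these readings,
at a time $t_d$. It computes $\hat g_i$ from (\ref{eq:g}), using
$\hat w_{ij}$ in the first sum and the scan in the others, together with
\[
m_i^\alpha\triangleq\max_{j\in\Nf}(c_{ij}-\hat w_{ij})^\alpha,
\qquad\alpha\in\{x,y\}.
\]
Here $c_{ij}-\hat w_{ij}$ is the value of $z_j-z_i$ at the time of the
reading. A direction $e$ and a length $\lambda$ are given by the first of the
following rules that applies.
\begin{enumerate}
\item If $\|\hat g_i\|_\infty\ge\eps$, then $\lambda=s$, and $e$ is the first
of $e_x,-e_x,e_y,-e_y$ with $\hat g_i^Te\le-\eps$.
\item If the scan shows no body in contact with $i$, $m_i^y>0$ and
$\hat g_i^y\le Ns$, then $e=e_y$ and $\lambda=\min\{s,m_i^y\}$.
\item If the scan shows no body in contact with $i$, $m_i^x>0$ and
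$\hat g_i^x\le Ns$, then $e=e_x$ and $\lambda=\min\{s,m_i^x\}$.
\item Otherwise $\lambda=0$.
\end{enumerate}
Rule 1 produces a \emph{descent step}, and rules 2 and 3 produce
\emph{alignment steps}. The input during the cycle is
\begin{equation}
u_i(t)=\begin{cases}ve,&t_d\le t<t_d+\lambda/v,\\0,&\text{otherwise}.\end{cases}
\label{eq:ctrl}
\end{equation}
The cycle ends at $t_d+s/v$, and all its data are then discarded. If a
required measurement never arrives, the agent remains at rest.

Every cycle lasts at least $s/v$. Hence the closed loop has a unique solution
on $[0,\infty)$, and this solution is piecewise linear with finitely many
pieces in bounded time.

\section{Connectivity Analysis}\label{sec:conn}

Let $\Lambda(t',t'')$ be the total distance traveled by all agents during
$[t',t'']$, and let $D(t)$ be the part of $\Lambda(0,t)$ traveled in descent
steps. Define
\[
W(q)\triangleq\sum_{\{i,j\}\in\E}\psi_{ij}(q_i-q_j)
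+\sum_{\{a,b\}}\frac{p_{ab}^2}{2K_2},
\]
where the second sum is over unordered pairs of distinct bodies. If
$W(q)\le N^2$, then (\ref{eq:const}) gives $d_{ij}-1+\delta/2\le\delta/4$ on
$\E$, and $\theta|w^x|+|w^y|\ge h/2$ for every $w=q_a-q_b$ with $a\ne b$.
Because $\theta|w^x|+|w^y|\le\frac32\|w\|$, such a configuration satisfies
\begin{equation}
d_{ij}\le1-\frac\delta4\ \text{ on }\E,\qquad
d_{ab}\ge\frac h3\ \text{ for }a\ne b.\label{eq:safe}
\end{equation}

\begin{lem}\label{lem:safe}
Under Assumption \ref{as:margin}, for every sensing pattern and every
$t\ge0$, the controller (\ref{eq:ctrl}) gives $W(q(t))\le N^2$ and
$\Lambda(0,t)\le5N^3/\eps$. In particular, (\ref{eq:safe}) holds at all
times.
\end{lem}

\begin{IEEEproof}
Consider the Lyapunov-like function
\begin{gather*}
V(q)\triangleq W(q)+\sum_{i\in\V}\sum_{k\in\M}U(q_i-q_k),\\
U(w)\triangleq-\mu\,\omega(w)\int_0^{w^x}\chi(x)\,dx.
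\end{gather*}
The integral has magnitude at most $\ell$, and at most one obstacle
contributes for each agent. Therefore $|V-W|\le N\mu\ell\le N\eps$. At $t=0$
all tensions, repulsions and terms $U$ vanish, and each $\psi_{ij}$ is at most
$2$. Thus $V(q(0))\le N(N-1)$.

Along the solution, each $w=q_a-q_b$ satisfies
\[
\frac{d}{dt}\left(\theta|w^x|+|w^y|\right)=\nu(w)^T\dot w
\]
almost everywhere (a.e.), because the derivative of a component is zero a.e.\
where that component vanishes. The function $\omega$ is
$2/\delta$-Lipschitz, and $2\mu\ell/\delta\le\eps/(8N)$. Using
$F_{ji}(-w)=-F_{ij}(w)$ and $\nu_{ba}=-\nu_{ab}$,
\begin{equation}
\dot V\overset{a.e.}{\le}\sum_{i\in\V}g_i(q)^Tu_i
+\frac{\eps}{8N}\sum_{i\in\V}\|u_i\|.\label{eq:Vdot}
\end{equation}

By Property \ref{pr:stale}, throughout a step in a cycle begun at $t_b$,
\[
g_i(q(t))^Te\le\hat g_i^Te+L\Lambda(t_b,t).
\]
The first term on the right is at most $-\eps$ for a descent step and at most
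$Ns$ for an alignment step. Each cycle contains at most one step, of length
at most $s$, and the cycles of one agent do not overlap. Hence, however long
the cycles are, the second term contributes at most $Ls\Lambda(0,t)$ per
agent to the integral of (\ref{eq:Vdot}) over $[0,t]$. Since
$Ns+NLs\le2NLs=\eps/(8N)$,
\[
V(q(t))-V(q(0))\le-\eps D(t)+\frac{\eps}{4N}\Lambda(0,t).
\]
Property \ref{pr:path} gives $\Lambda(0,t)\le4N^2+2ND(t)$, and so
\[
W(q(t))+\frac\eps2D(t)\le N(N-1)+2N\eps\le N^2.
\]
It follows that $D(t)\le2N^2/\eps$ and
$\Lambda(0,t)\le4N^2+4N^3/\eps\le5N^3/\eps$.
\end{IEEEproof}

\section{Convergence Analysis}\label{sec:conv}

By Lemma \ref{lem:safe}, no reading is lost through lack of range. Under
Assumption \ref{as:sense} every cycle therefore ends, and progress can be
measured in rounds.

\begin{defn}\label{def:round}
Let $t_0\triangleq0$, and let $t_{n+1}$ be the earliest time by which every
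agent has completed a cycle begun at or after $t_n$. The intervals
$[t_n,t_{n+1}]$ are called \emph{rounds}.
\end{defn}

Every round contains a complete cycle of every agent. Consequently, a cycle
that begins at or before $t_n$ ends at or before $t_{n+1}$.

The next lemma shows that descent cannot stall while any two bodies are in
contact.

\begin{lem}\label{lem:rest}
Let Assumption \ref{as:margin} hold. If $W(q)\le N^2$ and
$\|g_i(q)\|_\infty\le2\eps$ for all $i\in\V$, then no two bodies are in
contact, and
\begin{equation}
|z_i^x-z_j^x|\le\frac{\delta}{2N^2},\qquad i,j\in\V.\label{eq:xclose}
\end{equation}
\end{lem}

\begin{IEEEproof}
The configuration satisfies (\ref{eq:safe}). Let $S_\tau$ be the sum of the
tensions over $\E$, let $S_p$ be the sum of $p_{ab}$ over unordered pairs, and
let $S_r$ be the sum of all pushes $r(q_i-q_k)$. The squared tensions sum to
at most $2K_1N^2$, and $|\E|\le N^2/2$. The Cauchy--Schwarz inequality gives
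$S_\tau\le6N^3/\delta$.

\textit{Step 1. The repulsion along $e_x$ is small.} Join two bodies when
they are in contact. A component of this graph contains at most one obstacle,
since otherwise two obstacles would be closer than $(N+1)\ell<\delta$. Order
each component by the $y$ coordinate, breaking ties by the $x$ coordinate.
Then $\sigma(q_a-q_b)=1$ if $a$ follows $b$, and $\sigma(q_a-q_b)=-1$ if $a$
precedes $b$.

A \emph{cut} divides a component into nonempty initial and final segments.
One of the two segments contains only agents. Sum $g_i^y$ over that segment.
Link and repulsion terms internal to it cancel, and the other link terms total
at most $S_\tau$ in magnitude. The remaining repulsion terms belong to the
pairs separated by the cut, and they all have the same sign. Hence $p_{ab}$
sums to at most $S_\tau+2N\eps$ over these pairs.

A component with $n$ agents has at most $n$ cuts, and every pair in contact
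is separated by some cut. Therefore
$S_p\le N(S_\tau+2N\eps)\le7N^4/\delta$, that is,
\begin{equation}
\theta S_p\le N\eps.\label{eq:Sp}
\end{equation}

\textit{Step 2. No agent is in contact with an obstacle.} In the sum of
$g_i^x$ over all agents, the link terms and the repulsions between agents
cancel. By (\ref{eq:Sp}),
\begin{equation}
S_r\le2N\eps+\theta S_p\le3N\eps.\label{eq:Sr}
\end{equation}
A contact with an obstacle would contradict (\ref{eq:push}).

\textit{Step 3. The $x$ errors are small.} Compare $q$ with the projection of
the goal onto a line parallel to $e_x$, by means of
\[
\xi_i\triangleq(z_i^x-z_1^x)e_x+(q_i^y-q_1^y)e_y.
\]
Then $\xi_i-\xi_j=q_i-q_j-c_{ij}^xe_x$. Summing along paths of the formation
graph shows that $|z_i^x-z_j^x|\le2N$ and $|q_i^y-q_j^y|\le N$ for all $i,j$.
Thus $\sum_ig_i^T\xi_i\le6N^2\eps$. The three kinds of term in this sum are
now bounded from below.

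A link with $w=q_i-q_j$ contributes
\begin{align*}
F_{ij}(w)^T(w-c_{ij}^xe_x)
&\ge(z_i^x-z_j^x)^2+\tau(w)\big(\|w\|-|c_{ij}^x|\big)\\
&\ge(z_i^x-z_j^x)^2,
\end{align*}
because $\tau(w)>0$ implies $\|w\|>1-\delta/2>|c_{ij}^x|$. Two agents in
contact have $|q_i^y-q_j^y|<h\le N\theta$, so they contribute
\[
-p_{ij}\nu_{ij}^T(\xi_i-\xi_j)\ge-(2N\theta+h)p_{ij}\ge-3N\theta p_{ij}.
\]
By Step 2 there are no other repulsion terms. The pushes contribute at least
$-2NS_r$. With (\ref{eq:Sp}) and (\ref{eq:Sr}),
\[
\sum_{\{i,j\}\in\E}(z_i^x-z_j^x)^2\le(6+3+6)N^2\eps.
\]
The Cauchy--Schwarz inequality along a path now gives
$|z_i^x-z_j^x|^2\le15N^3\eps=\delta^2/(4N^4)$ for all $i,j$, which is
(\ref{eq:xclose}). Finally, (\ref{eq:axis}) and (\ref{eq:xclose}) yield
$|q_i^x-q_j^x|\ge\delta/(2N^2)>\ell$ for $i\ne j$, so no two agents are in
contact.
\end{IEEEproof}

Lemmas \ref{lem:safe} and \ref{lem:rest} lead to the main result. Recall that
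lengths are in units of $R_s$.

\begin{thm}\label{thm:main}
Consider the planar system of Section \ref{sec:problem} with a connected
formation graph. Let Assumption \ref{as:margin} hold, and let all agents use
the controller (\ref{eq:ctrl}).

(i) For every sensing pattern and all $t\ge0$,
\begin{align*}
d_{ij}(t)&\le1-\delta/4,&&\{i,j\}\in\E,\\
d_{ab}(t)&\ge\delta^4/(252000N^{12}),&&a\ne b,
\end{align*}
and the agents travel a total distance of at most $300N^{10}/\delta^2$.

(ii) If Assumption \ref{as:sense} also holds, then there is an integer
\[
n^*\le\frac{18N^4}{\eps s}=O\big(N^{47}\delta^{-12}\big)
\]
such that $u_i(t)=0$ and $q_i(t)-q_j(t)=c_{ij}$ for all $i,j\in\V$ and all
$t\ge t_{n^*}$. If, moreover, every closed time interval of length $T$ meets
each of the sets $\T_i$ and $\T_{ij}$, then $t_{n^*}\le(4T+2s/v)\,n^*$.
\end{thm}

\begin{IEEEproof}
Part (i) is Lemma \ref{lem:safe} with the constants (\ref{eq:const}) inserted.

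For part (ii), group the rounds into consecutive blocks of $2N+2$ rounds. By
Lemma \ref{lem:safe}, the total distance traveled is less than $s$ in one of
the first $\lfloor5N^3/(\eps s)\rfloor+1$ blocks. That block ends within
$18N^4/(\eps s)$ rounds. Relabel its round boundaries as
$t_0,\ldots,t_{2N+2}$, so that
\begin{equation}
\Lambda(t_0,t_{2N+2})<s,\label{eq:quiet}
\end{equation}
and let $I\triangleq[t_1,t_{2N+1}]$. It suffices to show that the agents stop
permanently in formation during this block.

\textit{Step 1. Motion on $I$ is monotone.} A cycle that overlaps $I$ in an
interval of positive length lies inside the block, by the observation after
Definition \ref{def:round}. By (\ref{eq:quiet}), it contains no descent step.
Hence every $z_i^\alpha$ is nondecreasing on $I$.

A step in progress during $(t_2,t_{2N+1})$ is thus an alignment step, and its
readings were taken in $I$. Until such a step along $e_\alpha$ ends,
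$z_i^\alpha$ is strictly below a recorded value of some $z_j^\alpha$, and
hence below the current value of $z_j^\alpha$. It follows that
$\bar z^\alpha\triangleq\max_iz_i^\alpha$ is constant on $[t_2,t_{2N+1}]$ for
$\alpha\in\{x,y\}$.

\textit{Step 2. There is no contact on $I$.} Fix an agent $i$ and another
body $a$. If they are in contact throughout the block, then neither takes an
alignment step in a cycle inside the block. Both are then at rest on $I$, and
$p_{ia}\nu_{ia}$ is constant there. Otherwise $p_{ia}$ vanishes at some
instant of the block, so $p_{ia}\le K_2s$ on the whole block by
(\ref{eq:quiet}). In both cases, each component of $p_{ia}\nu_{ia}$ varies by
at most $2K_2s$ on $I$.

Take a cycle of agent $i$ inside $[t_1,t_2]$. It has no descent step, so
$\|\hat g_i\|_\infty<\eps$. For $t\in I$, Property \ref{pr:stale}(a) gives
\begin{align*}
\|g_i(q(t))-\hat g_i\|_\infty&\le\big[(N-1)+2(N+1)+2\big]K_2s\\
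&\le Ls\le\eps.
\end{align*}
Lemma \ref{lem:rest} therefore applies at every $t\in I$. There is no contact
on $I$, and every reading taken in $I$ satisfies
\begin{equation}
|\hat w_{ij}^x-c_{ij}^x|\le\delta/8.\label{eq:read}
\end{equation}

\textit{Step 3. A criterion for exact agreement.} Let $\alpha\in\{x,y\}$ and
$2\le n\le N+1$. Suppose that, in every cycle inside $[t_n,t_{n+N-1}]$, the
agent takes an alignment step along $e_\alpha$ whenever
\begin{equation}
m_i^\alpha>0\quad\text{and}\quad
(\hat w_{ij}-c_{ij})^\alpha\le s\ \text{ for all }j\in\Nf.\label{eq:elig}
\end{equation}
Then $z_i^\alpha=\bar z^\alpha$ for all $i$ on $[t_{n+N-1},t_{2N+1}]$.

To prove this, let $\underline z\triangleq\min_iz_i^\alpha(t_n)$ and
$\zeta\triangleq\min\{\underline z+s,\bar z^\alpha\}$. Call agent $i$
\emph{low} if $z_i^\alpha<\zeta$. At most $N-1$ agents are low at $t_n$, and
by Step 1 no other agent becomes low later in $I$. If a low agent exists at
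the start of one of the $N-1$ rounds, then by connectedness some low agent $i$
has a neighbor that is not low.

Suppose that $i$ is still low when its complete cycle in this round begins.
Its readings give $m_i^\alpha\ge\zeta-z_i^\alpha>0$. They also give the second
condition in (\ref{eq:elig}), since $z_i^\alpha<\underline z+s$ and all
recorded $z_j^\alpha$ are at least $\underline z$. The agent then advances by
$\min\{s,m_i^\alpha\}\ge\zeta-z_i^\alpha$. In either case $i$ is not low at
the end of the round.

Hence no agent is low at $t_{n+N-1}$. An agent that started at $\underline z$
has traveled at least $\zeta-\underline z$, which is less than $s$ by
(\ref{eq:quiet}). Thus $\zeta=\bar z^\alpha$, and the claim follows from
Step 1.

\textit{Step 4. The formation is reached.} First take $\alpha=y$ and $n=2$.
By Steps 1 and 2, rule 1 does not apply, there is no contact, and
\[
\hat g_i^y=\sum_{j\in\Nf}\tau(\hat w_{ij})\,\hat w_{ij}^y/\|\hat w_{ij}\|.
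\]
If (\ref{eq:elig}) holds and $\hat w_{ij}^y>0$, then
$|\hat w_{ij}^y|\le|c_{ij}^y|+s$. Together with (\ref{eq:read}), this gives
\[
\|\hat w_{ij}\|\le1-\delta+\delta/8+s<1-\delta/2,
\]
so $\tau(\hat w_{ij})=0$. Hence $\hat g_i^y\le0$, and rule 2 applies. By
Step 3, all $z_i^y$ agree on $[t_{N+1},t_{2N+1}]$.

Next take $\alpha=x$ and $n=N+1$. The readings now satisfy
$\hat w_{ij}^y=c_{ij}^y$, so $m_i^y=0$ and rule 2 does not apply. By
(\ref{eq:read}), all recorded tensions vanish. The push can only decrease
$\hat g_i^x$, so (\ref{eq:elig}) implies
\[
\hat g_i^x\le\sum_{j\in\Nf}(\hat w_{ij}-c_{ij})^x\le Ns,
\]
and rule 3 applies. By Step 3, the configuration on $[t_{2N},t_{2N+1}]$ is a
constant $q^*$ in which all $z_i$ are equal.

\textit{Step 5. The agents remain at rest.} Each agent completes a cycle
inside $[t_{2N},t_{2N+1}]$ without moving. Its rules therefore give
$\lambda=0$ whenever all its measurements are taken in the configuration
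$q^*$. Any step after $t_{2N+1}$ belongs to a cycle begun after $t_{2N}$. The
earliest such step would be computed from measurements of $q^*$ alone, which
is impossible.

Finally, if every interval of length $T$ meets each sensing set, then a cycle
lasts at most $2T+s/v$, and a round lasts at most twice as long.
\end{IEEEproof}

Neither kind of measurement in Assumption \ref{as:sense} can be dispensed
with, whatever deterministic controller is used. To see this, let $N=2$,
$d_{12}(0)=\|c_{12}\|=1-\delta$ and $\delta_1<1-2\delta$. With no readings and
no obstacles, all scans are empty until $q_1-q_2$ has changed by $\delta$. The
motion up to that time does not depend on the initial direction of $q_1-q_2$,
and for one such direction the link breaks. With no scans, the motion does not
depend on the obstacles, so an agent that moves a distance $\delta$ from its
start hits an obstacle placed at that point. In either case, a controller that
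is always safe keeps $q_1-q_2$ within $2\delta$ of its initial value, and so
cannot bring it from $-c_{12}$ to $c_{12}$.

\section{Conclusion}

For planar point agents with a known margin, limited and intermittent sensing
need not leave a residual formation error. The controller (\ref{eq:ctrl})
preserves all formation links and avoids all collisions under every sensing
pattern. It stops exactly in formation whenever every reading and every scan
recurs. The guarantees are theoretical: the polynomial bounds have high
degree, the clearance is far too small for physical robots, and no simulation
is reported. The proof also relies on exact measurements, an exactly common
speed and a workspace without boundary. Relaxing these conditions is left
open. Some care will be needed, since for robots without a compass,
measurement error and unbounded asynchrony together can prevent
connectivity-preserving convergence \cite{Kirk}.

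\appendix

The following properties hold under Assumption \ref{as:margin}. They do not
rely on Lemma \ref{lem:safe} or on any feature of the sensing pattern.

\begin{property}\label{pr:axis}
There is a unit vector $e_x$ for which (\ref{eq:axis}) holds.
\end{property}

\begin{IEEEproof}
Let $e_x$ be uniformly distributed on the unit circle. Since
$\|c_{ij}\|\ge\delta$, the event $|c_{ij}^Te_x|<\delta/N^2$ has probability at
most $\frac2\pi\arcsin N^{-2}\le N^{-2}$. There are fewer than $N^2/2$ pairs,
so more than half of all directions avoid every such event.
\end{IEEEproof}

\begin{property}\label{pr:path}
$\Lambda(0,t)\le4N^2+2ND(t)$ for all $t\ge0$.
\end{property}

\begin{IEEEproof}
Fix $\alpha\in\{x,y\}$. Let $D_i^\alpha$ and $A_i^\alpha$ be the distances
traveled by agent $i$ parallel to $e_\alpha$ during $[0,t]$, in descent and
alignment steps respectively. Let $D^\alpha\triangleq\sum_iD_i^\alpha$, and
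define the running maximum
\[
Z(t)\triangleq\max_{j\in\V}\ \max_{0\le t'\le t}z_j^\alpha(t').
\]
An agent is at rest between its readings and its step. An alignment step along
$e_\alpha$ therefore ends at or below a value that some $z_j^\alpha$ has
already taken. Only descent steps can increase $Z$, so
$Z(t)\le Z(0)+D^\alpha$.

Initially $\|z_i-z_j\|\le2$ on every link, and so $Z(0)-z_i^\alpha(0)\le2N$.
Alignment steps never decrease $z_i^\alpha$. Hence
\[
A_i^\alpha\le z_i^\alpha(t)-z_i^\alpha(0)+D_i^\alpha
\le2N+D^\alpha+D_i^\alpha.
\]
Summing over $i$ and $\alpha$ and adding $D(t)$ gives
$\Lambda(0,t)\le4N^2+(N+2)D(t)$, and $N+2\le2N$.
\end{IEEEproof}

\begin{property}\label{pr:stale}
(a) Between instants $t'\le t''$, each of the quantities $F_{ij}(q_i-q_j)$,
$p_{ia}$ and $r(q_i-q_k)$ changes by at most $K_2\Lambda(t',t'')$ in norm. In
(\ref{eq:g}), at most $N-1$ link terms, $N+1$ repulsion terms and $2$ push
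terms are nonzero at one or both of the two instants.

(b) While agent $i$ takes a step in the direction $e$, in a cycle begun at
$t_b$,
\[
g_i(q(t))^Te\le\hat g_i^Te+L\Lambda(t_b,t).
\]
\end{property}

\begin{IEEEproof}
(a) All motion is parallel to the axes, so $q_i-q_a$ changes by at most
$\Lambda(t',t'')$ in the $1$-norm, and hence also in the Euclidean norm. The
function $p$ is $K_2$-Lipschitz for the $1$-norm. If $\Pi$ is the projection
onto the disk of radius $1-\delta/2$ about the origin, then
$\tau(w)w/\|w\|=K_1(w-\Pi w)$. The map $w\mapsto w-\Pi w$ is nonexpansive, so
$F_{ij}$ has Lipschitz constant at most $1+K_1\le K_2$. The Lipschitz constant
of $r$ is at most
\[
\mu\Big(\frac1{2\ell}+\frac2\delta\Big)\le\frac\mu\ell
=\frac{40\delta}{N^4}\le K_2.
\]
The counts hold because there are $N-1$ other agents, and at most one obstacle
contributes at each instant.

(b) Fix a body $a\ne i$ and let $w=q_i-q_a$. The key fact is that
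$\nu(w)^Te$ is nondecreasing on $[t_d,t]$. Indeed, agent $i$ has velocity $ve$
and body $a$ has speed at most $v$, so $w^Te$ is nondecreasing.

\textit{Case 1.} If $e=\pm e_x$, then $\nu(w)^Te=\theta\sgn(w^Te)$, and the
fact follows.

\textit{Case 2.} If $e=\pm e_y$, then $\nu(w)^Te=\sgn(w^Te)$ except on the
set of times where $w^Te=0$. This set is empty, a point or an interval. On an
interval of positive length, body $a$ must also have velocity $ve$, so $w$ is
constant there. Thus $\nu(w)^Te$ takes at most one value on this set. That
value lies in $[-1,1]$, and the fact again follows.

Since $p_{ia}\ge0$ and $|\nu_{ia}^Te|\le1$, part (a) gives
\begin{align*}
-p_{ia}(t)\nu_{ia}(t)^Te&\le-p_{ia}(t)\nu_{ia}(t_d)^Te\\
&\le-p_{ia}(t_d)\nu_{ia}(t_d)^Te+K_2\Lambda(t_b,t).
\end{align*}
All measurements of the cycle were taken in $[t_b,t]$. By part (a), each link
or push term also differs from its recorded value by at most
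$K_2\Lambda(t_b,t)$. At most $2N+2$ terms are involved, and $(2N+2)K_2\le L$.
\end{IEEEproof}

\end{document}
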